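\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\bLam}{\boldsymbol\Lambda}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\bfm}{\mathbf m}
\newcommand{\SubOpt}{\operatorname{SubOpt}}

\title{\bf A Short Proof of the Suboptimality Bound for Group-Robust
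Markov Decision Processes via Exponential Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-Robust Pessimistic Value Iteration (GR-PEVI), introduced by Xu, Xia, Cai,
Zhou and Si, learns one policy from offline data collected in several linear
Markov decision processes. We give a short proof of their finite-sample
suboptimality theorem, with the same algorithm, assumptions and conclusion. The
pessimism penalty can be absorbed into the regression coefficient, so every value
estimate is described by one vector in $\mathbb R^d$. Averaging a scalar
exponential supermartingale over this vector and the regression error together
controls all the regressions, and a backward induction completes the proof. The
only concentration tools are Hoeffding's lemma and Markov's inequality. No
self-normalized inequality, covering-number lemma or suboptimality decomposition
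is needed. The proof also gives explicit constants and permits a penalty that is
smaller by a factor of $\sqrt d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A treatment policy meant for several hospitals often has to be learned from their
existing records, although the hospitals differ both in the decisions they made
and in how their patients responded. \citet{xu2026} model this problem by $K$
linear Markov decision processes (MDPs) with horizon $H$ and a common
$d$-dimensional feature map. They score a policy by its worst return over
feature-wise mixtures of the sources. Their main result
\citep[Theorem~3]{xu2026} bounds the suboptimality of Group-Robust Pessimistic
Value Iteration (GR-PEVI) by twice the penalty accumulated along an optimal
policy.

A proof of this result faces two difficulties. First, the regression design may
be chosen adaptively, so it depends on earlier noise. Second, the regression
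target contains a value function fitted to the same trajectories. The original
proof treats them separately. It applies a self-normalized inequality for vector
martingales to a fixed value function. It then makes the bound uniform by covering
a function class indexed by a coefficient vector, a penalty scale and $K$
matrices. The size of the cover depends on the penalty constant, which must
therefore satisfy an implicit inequality. A three-term decomposition with two
auxiliary sequences of transition kernels finally turns the regression bound into
a policy bound.

We handle both difficulties in one step. Because the penalty is linear in the
features, the fitted value function depends on the data through one vector $\bu$.
The normal equations bound the squared regression error by a scalar sum
$Z(\bu,\bv)$, evaluated at the error vector $\bv$, plus a constant. At each fixed
point $(\bu,\bv)$, the exponential of $2Z/H^2$ has mean at most one, and hence so
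does its average over a cube in $\mathbb R^{2d}$. As $Z$ is Lipschitz, a large
value at any one point would make that average large. One use of Markov's
inequality per source and stage thus replaces both the self-normalized inequality
and the covering lemma. The cube does not depend on the penalty, so no implicit
inequality arises. Monotonicity of the Bellman operator then gives the policy
bound directly.

The resulting proof consists of the robust Bellman recursion, one lemma and a
backward induction, all proved here. With $\zeta$ denoting the logarithmic factor
of \citet{xu2026}, it covers every penalty scale $\beta\ge3H\sqrt{d\zeta}$. This
range includes their choice $\beta=cdH\sqrt\zeta$ for every $c\ge3$.

\subsection{Related Work}

The proof in \citet{xu2026} is the only earlier proof of their theorem that we
know of. It follows the analysis of pessimistic value iteration by
\citet{jin2021}, which combines the self-normalized inequality of
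\citet{abbasi2011} with the covering argument of \citet{jin2020}. We keep the
pessimism principle from this line of work and use it through the standard
monotonicity induction; see, for example, \citet{jiang2025}. The robust Bellman
recursion is also standard \citep{iyengar2005,goyal2023}.

Offline learning with feature-wise uncertainty around a single nominal model was
studied by \citet{ma2022} and \citet{blanchet2023}. For total-variation
uncertainty sets, penalty scales of order $H\sqrt d$, up to logarithms, are known.
\citet{liu2024} obtain them from a reference--advantage decomposition under full
feature coverage, and \citet{wang2024} from subsampling independent trajectories.
The theorem considered here assumes no coverage, allows adaptive data and concerns
an algorithm without subsampling. The statistical benefit of placing pessimism in
the coefficient vector was shown by \citet{zanette2021}, who designed an
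actor--critic method around it. We use the fact that GR-PEVI already has this
form.

The two devices in our lemma have separate histories. Bounding a least-squares
error by a noise term minus a quadratic term is the offset method of
\citet{liang2015}; for martingale versions, see \citet{russo2013} and
\citet{ziemann2022}. \citet{foster2023} apply such a basic inequality, with a
covering argument, to the data-dependent targets of value iteration. Comparing a
maximum with a uniform average through the volume of a small neighborhood is the
argument of \citet{blum1999} for universal portfolios. \citet{lee2024} use it to
build confidence sequences for a fixed unknown parameter, and theirs is the
closest precedent for our averaging step. Our contribution is to average over the
regression target as well, and to show that this one step carries the whole
statistical analysis of GR-PEVI.

Section~\ref{sec:model} recalls the model and the algorithm.
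Section~\ref{sec:theory} states the regression lemma, the suboptimality theorem
and the rate under partial coverage, and Section~\ref{sec:discussion} comments on
the scope of the argument. The proofs are in the Supplementary Material, which
follows the references.

\section{Model and Method}
\label{sec:model}

\subsection{Multi-Source Linear MDP and Offline Data}
\label{sec:data}

Write $[n]=\{1,\ldots,n\}$, $\|\bv\|_{\mathbf M}=(\bv^\top\mathbf M\bv)^{1/2}$ and
$\min\{x,y\}^+=\max\{\min\{x,y\},0\}$. The probability simplex in $\mathbb R^n$ is
$\Delta^{n-1}$, and $\be_i$ is the $i$th coordinate vector. Minima of vectors and
inequalities between vectors are coordinate-wise, and inequalities between
functions are pointwise. For a transition kernel $P_h$ and a decision rule
$\pi_h$, put
\[
(P_hV)(s,a)=\int V(s')\,P_h(\mathrm ds'\mid s,a),\qquad
(\pi_hQ)(s)=\int Q(s,a)\,\pi_h(\mathrm da\mid s).
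\]

The setting is that of \citet{xu2026}. States lie in a measurable space
$\mathcal S$ and actions in a nonempty compact metric space $\mathcal A$. The known
feature map $\bphi:\mathcal S\times\mathcal A\to\Delta^{d-1}$ is measurable, and
continuous in the action. At stage $h\in[H]$, source $k\in[K]$ has transition
kernel and mean reward
\[
P_h^k(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_{h,i}^k(\cdot),\qquad
r_h^k(s,a)=\sum_{i=1}^d\phi_i(s,a)\theta_{h,i}^k,
\]
where the $\mu_{h,i}^k$ are probability measures and $\theta_{h,i}^k\in[0,1]$.

Source $k$ supplies $N_k\ge1$ trajectories
$\{(s_h^{(k,\tau)},a_h^{(k,\tau)},r_h^{(k,\tau)})\}_{h=1}^H$, $\tau\in[N_k]$, with
rewards in $[0,1]$. Set $N=\max_kN_k$, $N_{\min}=\min_kN_k$ and
\[
\mathcal F_{h,k}^{\tau-1}=\sigma\Bigl(
\{(s_h^{(k,j)},a_h^{(k,j)})\}_{j\le\tau},\
\{(r_h^{(k,j)},s_{h+1}^{(k,j)})\}_{j<\tau}\Bigr).
\]
The data satisfy the \emph{compliance condition}: given
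$\mathcal F_{h,k}^{\tau-1}$, the reward $r_h^{(k,\tau)}$ has mean
$r_h^k(s_h^{(k,\tau)},a_h^{(k,\tau)})$ and the state $s_{h+1}^{(k,\tau)}$ has law
$P_h^k(\cdot\mid s_h^{(k,\tau)},a_h^{(k,\tau)})$. All value functions vanish at
stage $H+1$, so the state at that stage plays no role.

\subsection{Robust Formulation and Learning Objective}

The uncertainty set $\mathcal U_h$ consists of the pairs
\[
P_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\sum_{k=1}^K\alpha_{h,i}^k\mu_{h,i}^k(\cdot),
\qquad
r_h(s,a)=\sum_{i=1}^d\phi_i(s,a)\sum_{k=1}^K\alpha_{h,i}^k\theta_{h,i}^k,
\]
with $\boldsymbol\alpha_{h,1},\ldots,\boldsymbol\alpha_{h,d}\in\Delta^{K-1}$. Let
$\mathcal P_h$ be the set of kernels that occur in these pairs. A Markov policy
$\pi=\{\pi_h\}_{h=1}^H$ has robust value
\[
V_h^\pi(s)=\inf_{(P_t,r_t)\in\mathcal U_t,\ h\le t\le H}
\E^{\pi,P}\Bigl[\,\sum_{t=h}^Hr_t(s_t,a_t)\Bigm| s_h=s\Bigr].
\]
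For bounded measurable $V$, define
\[
\bnu_h^k(V)=\Bigl(\theta_{h,i}^k+\int V\,\mathrm d\mu_{h,i}^k\Bigr)_{i=1}^d,\qquad
\bw_h(V)=\min_{k\in[K]}\bnu_h^k(V),\qquad
\B_hV=\bphi^\top\bw_h(V).
\]
Since $\bphi\ge0$, the robust Bellman operator $\B_h$ is monotone, and every
$(P_h,r_h)\in\mathcal U_h$ satisfies
\begin{equation}
r_h+P_hV=\sum_{i=1}^d\phi_i\sum_{k=1}^K\alpha_{h,i}^k\,\nu_{h,i}^k(V)\ \ge\ \B_hV.
\label{eq:attain}
\end{equation}
Equality holds at all $(s,a)$ when each $\boldsymbol\alpha_{h,i}$ is a point mass
at a source minimizing $\nu_{h,i}^k(V)$. We say that such a pair \emph{attains}
$\B_hV$.

\begin{proposition}[Robust Bellman Recursion]
\label{prop:bellman}
Every Markov policy satisfies $V_h^\pi=\pi_h\B_hV_{h+1}^\pi$ for $h\in[H]$.
Moreover, there is a Markov policy $\pi^\star$ with $V_h^{\pi^\star}\ge V_h^\pi$
for all $\pi$ and $h$.
\end{proposition}

These facts appear in \citet{xu2026}, and we include a short proof. Fix any such
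optimal policy $\pi^\star$. The quantity to be bounded is
$\SubOpt(\widehat\pi;s)=V_1^{\pi^\star}(s)-V_1^{\widehat\pi}(s)$.

\subsection{Algorithm}

We use ridge parameter $\lambda=1$, as the original theorem does. With
$\bphi_h^{(k,\tau)}=\bphi(s_h^{(k,\tau)},a_h^{(k,\tau)})$, the design matrix and
the ridge estimate of $\bnu_h^k(V)$ are
\[
\bLam_h^k=\mathbf I_d+\sum_{\tau=1}^{N_k}\bphi_h^{(k,\tau)}(\bphi_h^{(k,\tau)})^\top,
\qquad
\widehat\bnu_h^k(V)=(\bLam_h^k)^{-1}\sum_{\tau=1}^{N_k}\bphi_h^{(k,\tau)}
\bigl\{r_h^{(k,\tau)}+V(s_{h+1}^{(k,\tau)})\bigr\}.
\]
Let $\bfm_h$ have entries $m_{h,i}=\max_k\|\be_i\|_{(\bLam_h^k)^{-1}}$. The penalty
at scale $\beta>0$ is
\begin{equation}
\Gamma_h(s,a)=\beta\sum_{i=1}^d\max_{k\in[K]}\|\phi_i(s,a)\be_i\|_{(\bLam_h^k)^{-1}}
=\beta\,\bphi(s,a)^\top\bfm_h.
\label{eq:penalty}
\end{equation}
Algorithm~\ref{alg} is GR-PEVI, written with the penalty subtracted from the
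coefficient vector.

\begin{algorithm}[htbp]
\caption{GR-PEVI \citep{xu2026}}
\label{alg}
\begin{algorithmic}[1]
\State $\widehat V_{H+1}\gets0$
\For{$h=H,\ldots,1$}
\State $\widehat\bw_h\gets\min_{k\in[K]}\widehat\bnu_h^k(\widehat V_{h+1})$ and
$\bu_h\gets\widehat\bw_h-\beta\bfm_h$
\State $\widehat Q_h\gets\min\{\bphi^\top\bu_h,\,H-h+1\}^+$
\State $\widehat\pi_h\gets$ a measurable deterministic rule maximizing
$\widehat Q_h(s,\cdot)$ at each $s$
\State $\widehat V_h\gets\widehat\pi_h\widehat Q_h$
\EndFor
\State \Return $\widehat\pi=\{\widehat\pi_h\}_{h=1}^H$
\end{algorithmic}
\end{algorithm}

The greedy step is well defined by the measurable maximum theorem
\citep[Theorem~18.19]{aliprantis2006}: if $g(s,a)$ is measurable in $s$ and
continuous in $a\in\mathcal A$, then $\max_ag(s,a)$ is measurable and is attained
by a measurable function of $s$.

\section{Theory}
\label{sec:theory}

We begin with a bound on the ridge error that is uniform over a $d$-parameter
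family of targets. The suboptimality theorem and its corollary then follow
deterministically on the event where this bound holds. Throughout, $\xi\in(0,1)$
and
\[
\zeta=\log(2dKHN/\xi).
\]

\subsection{Uniform Control of the Regression Error}

For $h\in[H+1]$ and $\bu\in\mathbb R^d$, let
\[
f_{h,\bu}(s)=\max_{a\in\mathcal A}\min\{\bphi(s,a)^\top\bu,\,H-h+1\}^+ .
\]
Then $\widehat V_h=f_{h,\bu_h}$, where we set $\bu_{H+1}=\mathbf 0$. Clipping and
maximizing are nonexpansive and $\|\bphi\|_1=1$, so
\begin{equation}
\sup_{s\in\mathcal S}|f_{h,\bu}(s)-f_{h,\bu'}(s)|\le\|\bu-\bu'\|_\infty.
\label{eq:lip}
\end{equation}

\begin{lemma}[Uniform Ridge Error]
\label{lem:ridge}
With probability at least $1-\xi$, for all $h\in[H]$, $k\in[K]$ and
$\bu\in[-2HN,2HN]^d$,
\[
\bigl\|\widehat\bnu_h^k(f_{h+1,\bu})-\bnu_h^k(f_{h+1,\bu})\bigr\|_{\bLam_h^k}
\le3H\sqrt{d\zeta}.
\]
\end{lemma}

The family $\{f_{h,\bu}\}$ involves neither $\beta$ nor the design matrices. Since
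Lemma~\ref{lem:ridge} holds for all $\bu$ in the cube at once, it may be applied to
a vector computed from the data.

\subsection{Suboptimality Upper Bound}

The theorem is stated along a particular sequence of kernels
$P^{\pi^\star,\dagger}=\{P_h^\dagger\}_{h=1}^H$. As in
\citet[Section~S1.3]{xu2026}, $P_h^\dagger$ is any element of $\mathcal P_h$ such
that
\begin{equation}
P_h^\dagger\bigl(V_{h+1}^{\pi^\star}-\widehat V_{h+1}\bigr)\ \ge\
P_h\bigl(V_{h+1}^{\pi^\star}-\widehat V_{h+1}\bigr)
\qquad\text{for all }P_h\in\mathcal P_h.
\label{eq:dagger}
\end{equation}
To obtain one, select in each coordinate $i$ a source maximizing
$\int(V_{h+1}^{\pi^\star}-\widehat V_{h+1})\,\mathrm d\mu_{h,i}^k$. Expectations
along these kernels refer to a new trajectory, with the data held fixed.

\begin{theorem}[Suboptimality]
\label{thm:main}
With probability at least $1-\xi$, for all $\beta\ge3H\sqrt{d\zeta}$ and all
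$s\in\mathcal S$, the output of Algorithm~\ref{alg} with penalty scale $\beta$
satisfies
\begin{equation}
\SubOpt(\widehat\pi;s)\le2\beta\sum_{h=1}^H\sum_{i=1}^d
\E^{\pi^\star,P^{\pi^\star,\dagger}}\Bigl[\max_{k\in[K]}
\|\phi_i(s_h,a_h)\be_i\|_{(\bLam_h^k)^{-1}}\Bigm| s_1=s\Bigr].
\label{eq:main}
\end{equation}
\end{theorem}

Taking $\beta=cdH\sqrt\zeta$ with any $c\ge3$ gives Theorem~3 of \citet{xu2026}.
The event in Theorem~\ref{thm:main} does not depend on $\beta$, so the scale may
also be selected from the data within the stated range. A rate in the sample size
follows under their coverage condition, which adapts that of \citet{blanchet2023}.

\begin{assumption}[Robust partial coverage]
\label{ass:coverage}
For a given initial state $s$, there is $c^\dagger>0$ such that
\[
\bLam_h^k\succeq\mathbf I_d+c^\dagger N_k\,
\E^{\pi^\star,P}\bigl[\phi_i(s_h,a_h)^2\mid s_1=s\bigr]\,\be_i\be_i^\top
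\]
for all $k\in[K]$, $h\in[H]$, $i\in[d]$ and $P\in\prod_{t=1}^H\mathcal P_t$.
\end{assumption}

\begin{corollary}[Rate under partial coverage]
\label{cor:rate}
On the event of Theorem~\ref{thm:main}, if the observed data satisfy
Assumption~\ref{ass:coverage} at $s$, then for every $\beta\ge3H\sqrt{d\zeta}$,
\[
\SubOpt(\widehat\pi;s)\le\frac{2\beta dH}{\sqrt{c^\dagger N_{\min}}}.
\]
\end{corollary}

\begin{remark}
The choice $\beta=cdH\sqrt\zeta$ recovers the rate $d^2H^2\sqrt{\zeta/N_{\min}}$ of
\citet[Corollary~4]{xu2026}, while $\beta=3H\sqrt{d\zeta}$ gives the bound
$6d^{3/2}H^2\sqrt{\zeta/(c^\dagger N_{\min})}$. This gain of $\sqrt d$ could also
be extracted from the original proof. Its covering lemma already uses the linear
form \eqref{eq:penalty} and yields an entropy of order $d$, up to logarithms, which
is later bounded by a quantity of order $d^2$.
\end{remark}

\section{Discussion}
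\label{sec:discussion}

The guarantee for GR-PEVI rests on one scalar exponential moment. The bound must
still be made uniform, and the volume comparison does for us what a net does in
other proofs. The saving is that this is done once, on a fixed cube, for the
regression error and the target together. The number of sources enters only
through a union bound, and independence between sources is never used.

The argument relies on the penalty being linear in the features. For the
elliptical penalty of \citet{jin2021}, the value estimates have on the order of
$d^2$ parameters, and the averaging would have to run over all of them. We have not
addressed the cluster-level extension in \citet{xu2026}, or whether the dependence
on $d$ and $H$ in Corollary~\ref{cor:rate} is optimal.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

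\begin{center}
{\Large\bf Supplementary Material}
\end{center}

The four results of the main text are proved below in the order in which they were
stated. We use Hoeffding's lemma \citep{hoeffding1963} in conditional form: if
$Y\in[0,H]$ and $t$ is bounded and $\mathcal F$-measurable, then
\begin{equation}
\E\bigl[\exp\{t(Y-\E[Y\mid\mathcal F])-t^2H^2/8\}\bigm|\mathcal F\bigr]\le1.
\label{eq:hoeffding}
\end{equation}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:bellman}}

\begin{proof}
Define $W_{H+1}=0$ and $W_h=\pi_h\B_hW_{h+1}$. In a fixed admissible model, the
ordinary value $J_h$ of $\pi$ satisfies $J_h=\pi_h(r_h+P_hJ_{h+1})$. By
\eqref{eq:attain} and backward induction, $J_h\ge W_h$, with equality for the model
that attains $\B_tW_{t+1}$ at every stage $t$. Hence $V_h^\pi=W_h$.

For $h=H,\ldots,1$, let $\pi_h^\star$ be a measurable rule maximizing
$(\B_hV_{h+1}^{\pi^\star})(s,\cdot)$ at each $s$. If
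$V_{h+1}^\pi\le V_{h+1}^{\pi^\star}$, monotonicity gives
$V_h^\pi\le\pi_h\B_hV_{h+1}^{\pi^\star}\le V_h^{\pi^\star}$. Thus $\pi^\star$ is
optimal by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ridge}}

\begin{proof}
By a union bound, it suffices to treat one pair $(h,k)$ with failure probability
$\xi/(KH)$. Write $\bLam=\bLam_h^k$, $\bphi_\tau=\bphi_h^{(k,\tau)}$,
$\bnu(\bu)=\bnu_h^k(f_{h+1,\bu})$ and
$\widehat\bnu(\bu)=\widehat\bnu_h^k(f_{h+1,\bu})$. The targets and residuals are
\[
y_\tau(\bu)=r_h^{(k,\tau)}+f_{h+1,\bu}(s_{h+1}^{(k,\tau)}),\qquad
\epsilon_\tau(\bu)=y_\tau(\bu)-\bphi_\tau^\top\bnu(\bu).
\]
Here $y_\tau(\bu)\in[0,H]$ and $\bnu(\bu)\in[0,H]^d$, so
$|\epsilon_\tau(\bu)|\le H$. Put $R=2HN$, and on the cube $\mathcal C=[-R,R]^{2d}$
define
\[
Z(\bu,\bv)=\sum_{\tau=1}^{N_k}
\bigl\{2(\bphi_\tau^\top\bv)\,\epsilon_\tau(\bu)-(\bphi_\tau^\top\bv)^2\bigr\}.
\]

\emph{The maximum of $Z$ bounds the error.}
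Let $\bu\in[-R,R]^d$ and $\bdelta=\widehat\bnu(\bu)-\bnu(\bu)$. Since
$\bLam\succeq\mathbf I_d$ and $\|\bphi_\tau\|_2\le1$, we have
$\|\widehat\bnu(\bu)\|_2\le HN$. Hence $\|\bdelta\|_\infty\le HN+H\le R$, and
$(\bu,\bdelta)\in\mathcal C$. The normal equations read
$\bLam\bdelta=\sum_\tau\bphi_\tau\epsilon_\tau(\bu)-\bnu(\bu)$. Use them in the
first term of
$\|\bdelta\|_{\bLam}^2=2\bdelta^\top\bLam\bdelta-\bdelta^\top\bLam\bdelta$, and the
definition of $\bLam$ in the second, to get
\begin{equation}
\|\bdelta\|_{\bLam}^2
=Z(\bu,\bdelta)-2\bdelta^\top\bnu(\bu)-\|\bdelta\|_2^2
\le Z(\bu,\bdelta)+\|\bnu(\bu)\|_2^2
\le\max_{\mathcal C}Z+dH^2.
\label{eq:basic}
\end{equation}

\emph{The exponential average of $Z$ is small.}
Fix a nonrandom point $(\bu,\bv)\in\mathcal C$. By compliance, $y_\tau(\bu)$ has
conditional mean $\bphi_\tau^\top\bnu(\bu)$ given $\mathcal F_{h,k}^{\tau-1}$. This
$\sigma$-field determines $\bphi_\tau$ and the first $\tau-1$ summands of $Z$. With
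$Y=y_\tau(\bu)$ and $t=4\bphi_\tau^\top\bv/H^2$, the exponent in
\eqref{eq:hoeffding} is exactly $2/H^2$ times the $\tau$th summand. Successive
conditioning therefore gives $\E\,e^{2Z(\bu,\bv)/H^2}\le1$. As $Z$ is measurable in
the data and continuous in $(\bu,\bv)$, Tonelli's theorem shows that
\[
M=\frac1{\operatorname{vol}(\mathcal C)}\int_{\mathcal C}
e^{2Z(\bu,\bv)/H^2}\,\mathrm d\bu\,\mathrm d\bv
\]
has mean at most one. By Markov's inequality, $M\le KH/\xi$ with probability at
least $1-\xi/(KH)$.

\emph{The average bounds the maximum.}
For $|x|\le R$ and $|\epsilon|\le H\le R/2$, the partial derivatives of
$2x\epsilon-x^2$ in $x$ and $\epsilon$ are at most $3R$ and $2R$ in absolute value.
In the supremum norm, $\bphi_\tau^\top\bv$ is $1$-Lipschitz in $\bv$, and
$\epsilon_\tau(\bu)$ is $2$-Lipschitz in $\bu$ by \eqref{eq:lip}. So $Z$ is
$7NR$-Lipschitz on $\mathcal C$. Take a subcube of $\mathcal C$ with side
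$2R/(4N)^3$ that contains a maximizer of $Z$. It occupies a fraction $(4N)^{-6d}$
of $\mathcal C$, and on it $Z$ is within $14NR^2/(4N)^3=7H^2/8\le H^2$ of its
maximum. Consequently
\[
M\ge(4N)^{-6d}\exp\Bigl(\frac2{H^2}\max_{\mathcal C}Z-2\Bigr).
\]
When $M\le KH/\xi$, this inequality and \eqref{eq:basic} give, for every
$\bu\in[-R,R]^d$,
\[
\frac{\|\bdelta\|_{\bLam}^2}{H^2}
\le d+1+3d\log(4N)+\frac12\log\frac{KH}\xi
\le2d+3d(\log2+\zeta)\le9d\zeta,
\]
where the last step uses $\zeta\ge\log2>2/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event of Lemma~\ref{lem:ridge}, and let $\beta\ge3H\sqrt{d\zeta}$. By
\eqref{eq:penalty}, the right side of \eqref{eq:main} equals
$2\sum_h\E^{\pi^\star,P^{\pi^\star,\dagger}}[\Gamma_h(s_h,a_h)\mid s_1=s]$. From
$\mathbf I_d\preceq\bLam_h^k\preceq(1+N)\mathbf I_d$ we get
$1/(2N)\le m_{h,i}\le1$. If $\beta>HN$, then
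$2\Gamma_1\ge H\ge\SubOpt(\widehat\pi;s)$ and \eqref{eq:main} is immediate.

Suppose $\beta\le HN$. Each ridge estimate has norm at most $HN$, as in the
preceding proof, so $\|\bu_h\|_\infty\le HN+\beta\le2HN$ for every $h$.
Lemma~\ref{lem:ridge} thus applies to $\widehat V_{h+1}=f_{h+1,\bu_{h+1}}$. By the
Cauchy--Schwarz inequality, for all $i$ and $k$,
\[
\bigl|\widehat\nu_{h,i}^k(\widehat V_{h+1})-\nu_{h,i}^k(\widehat V_{h+1})\bigr|
\le\beta\|\be_i\|_{(\bLam_h^k)^{-1}}\le\beta m_{h,i}.
\]
The two minima over $k$ then also differ by at most $\beta m_{h,i}$. Subtracting
$\beta\bfm_h$ yields
\[
\bw_h(\widehat V_{h+1})-2\beta\bfm_h\ \le\ \bu_h\ \le\ \bw_h(\widehat V_{h+1}).
\]
Take the inner product with $\bphi\ge0$. Because
$\B_h\widehat V_{h+1}\in[0,H-h+1]$, clipping can only move $\bphi^\top\bu_h$ toward
$\B_h\widehat V_{h+1}$, and never past it. Therefore
\begin{equation}
\B_h\widehat V_{h+1}-2\Gamma_h\ \le\ \widehat Q_h\ \le\ \B_h\widehat V_{h+1}.
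\label{eq:sandwich}
\end{equation}

The upper bound in \eqref{eq:sandwich} gives $\widehat V_h\le V_h^{\widehat\pi}$ by
backward induction: both vanish at stage $H+1$, and monotonicity and
Proposition~\ref{prop:bellman} give
\[
\widehat V_h=\widehat\pi_h\widehat Q_h\le\widehat\pi_h\B_h\widehat V_{h+1}
\le\widehat\pi_h\B_hV_{h+1}^{\widehat\pi}=V_h^{\widehat\pi}.
\]
Hence $\SubOpt(\widehat\pi;s)\le D_1(s)$, where $D_h=V_h^{\pi^\star}-\widehat V_h$.

To bound $D_h$, let $(P_h,r_h)$ attain $\B_h\widehat V_{h+1}$. By \eqref{eq:attain}
and \eqref{eq:dagger},
\[
\B_hV_{h+1}^{\pi^\star}-\B_h\widehat V_{h+1}
\le(r_h+P_hV_{h+1}^{\pi^\star})-(r_h+P_h\widehat V_{h+1})
=P_hD_{h+1}\le P_h^\dagger D_{h+1}.
\]
Since $\widehat\pi_h$ is greedy, $\widehat V_h\ge\pi_h^\star\widehat Q_h$.
Proposition~\ref{prop:bellman} and the lower bound in \eqref{eq:sandwich} now give
\[
D_h\le\pi_h^\star\bigl(\B_hV_{h+1}^{\pi^\star}-\widehat Q_h\bigr)
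\le\pi_h^\star\bigl(2\Gamma_h+P_h^\dagger D_{h+1}\bigr).
\]
Iterating over $h=1,\ldots,H$, with $D_{H+1}=0$, proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
This is the calculation of \citet{xu2026} in scalar form. Let $\sigma_{h,i}^2$ be
the second moment of $\phi_i(s_h,a_h)$ under $\pi^\star$ and
$P^{\pi^\star,\dagger}$, starting from $s$. Inverting the matrix inequality in
Assumption~\ref{ass:coverage} with $P=P^{\pi^\star,\dagger}$ gives
$m_{h,i}^2\le(1+c^\dagger N_{\min}\sigma_{h,i}^2)^{-1}$. By Jensen's inequality,
each of the $dH$ expectations in \eqref{eq:main} is then at most
$\sigma_{h,i}m_{h,i}\le(c^\dagger N_{\min})^{-1/2}$.
\end{proof}

\end{document}
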